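\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\td}{\tilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\comm}{\mathrm{Comm}}
\allowdisplaybreaks

\title{Paying Only for Heterogeneity:\\ Nested Stochastically Controlled Stochastic Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SCSG method of Lei and Jordan can minimize an average of $n$ convex $L$-smooth functions without reading all of them, at a cost governed by $L$ and by the gradient variance $\cH$ at the optimum. We show that, apart from the cost of minimizing a single smooth function, $L$ can be replaced by the smoothness $\delta\le L$ of the \emph{differences} between the components and their average. With $\Delta_x$ the squared initial distance, a nested version of SCSG reaches accuracy $\eps$ using
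\[
\td O\left(\frac{\cH\Delta_x}{\eps^2}\wedge n\;+\;\frac{\delta\Delta_x}{\eps}\wedge\sqrt{\frac{n\delta\Delta_x}{\eps}}\;+\;\sqrt{\frac{L\Delta_x}{\eps}}\right)
\]
component gradients. We prove that this is optimal for randomized algorithms up to logarithmic factors, and we give a corresponding upper bound for strongly convex objectives. For a polynomial range of $\delta/L$, the result improves on the best earlier bounds by polynomial factors.
\end{abstract}

\section{Introduction}
We consider the finite-sum problem
\begin{equation}\label{eq:obj}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which every $f_i$ is convex and $L$-smooth. Variance-reduced methods such as SVRG \cite{svrg} solve \eqref{eq:obj} quickly, but they begin by reading all $n$ components. Lei and Jordan \cite{scsg} showed that a subsample is enough when the target accuracy is moderate. If $f$ is $\mu$-strongly convex, their stochastically controlled stochastic gradient (SCSG) method costs
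\begin{equation}\label{eq:old}
\td O\Big(\frac{\cH}{\mu\eps}\wedge n+\frac{L}{\mu}\Big),
\end{equation}
where $\cH$ measures how much the component gradients disagree at the optimum.

Only the first term of \eqref{eq:old} reflects the heterogeneity of the data. The second is the same whether the components are unrelated or identical, although in the latter case Nesterov's method needs only $\td O(\sqrt{L/\mu})$ gradients. The natural quantity separating these cases is the \emph{dissimilarity} $\delta$, the Lipschitz constant of $\nabla f_i-\nabla f$. It never exceeds $L$. Existing gradient complexity bounds, however, pay for the passage from $L$ to $\delta$ with a worse exponent. Below one pass, $L/\mu$ becomes $(\delta/\mu)^2$. Above one pass, the accelerated rate $\sqrt{nL/\mu}$ becomes $n^{3/4}\sqrt{\delta/\mu}$, even if only communication is counted.

In this article we show that neither loss is necessary. Under the assumptions of \cite{scsg}, a method that we call \emph{nested SCSG} costs
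\begin{equation}\label{eq:new}
\td O\Big(\frac{\cH}{\mu\eps}\wedge n+\frac{\delta}{\mu}\wedge\sqrt{\frac{n\delta}{\mu}}+\sqrt{\frac L\mu}\Big).
\end{equation}
The last term is spent on one fixed component, so it requires no communication. Without strong convexity we obtain the bound in the abstract, together with a matching lower bound.

The usual route to such a result is closed. The variance of the gradient estimate is $O(L)$ times the suboptimality, and this cannot be improved to $O(\delta)$ times the suboptimality (Section \ref{sec:delta}). We prove instead that convexity of the components allows large sampling errors only in directions in which the sublevel sets of $f$ are thin. As a consequence, a batch of size $\td O(\delta/\mu)$ hardly perturbs the problem. A recursion of doubly logarithmic depth then combines this fact with acceleration.

Section \ref{sec:notation} reviews earlier work and describes the algorithm. Section \ref{sec:ana} states the upper and lower bounds, Section \ref{sec:delta} examines the measure $\delta$, and Section \ref{sec:discussion} discusses limitations. The proofs are in the appendices.

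\section{Notation, Assumptions and Algorithm}\label{sec:notation}
The symbols $\wedge$ and $\vee$ denote minimum and maximum, and they bind more tightly than addition. The norm is Euclidean, and $D_f(x,y)=f(x)-f(y)-\la\nabla f(y),x-y\ra$. The first assumption below is always in force. The second is used only where stated.
\begin{itemize}
\item[\textbf{A1}] Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $x^*$.
\item[\textbf{A2}] $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x$, with $\mu>0$. We write $\kappa=L/\mu$.
\end{itemize}
Strong convexity of $f$ implies \textbf{A2}. Put $h_i=f_i-f$. The two heterogeneity parameters are numbers $\cH$ and $\delta\le L$ such that
\begin{equation}\label{eq:delta}
\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2\le\cH,\qquad
\|\nabla h_i(x)-\nabla h_i(y)\|\le\delta\|x-y\|\quad\text{for all }i,x,y.
\end{equation}
This adds nothing to \textbf{A1}, because $\delta=L$ is always admissible (Proposition \ref{prop:delta}). For the initial point $\td x_0$, let $\Delta_x\ge\|\td x_0-x^*\|^2$ and $\Delta_f\ge f(\td x_0)-f(x^*)$. We may take $\Delta_f\le L\Delta_x/2$, and we assume $0<\eps\le\Delta_f$.

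One oracle call returns $(f_i(x),\nabla f_i(x))$ for a chosen $i$ and $x$. We write $\comp(\eps)$ for the number of calls used to find a point $x$ with $\E f(x)-f(x^*)\le\eps$, and $\comm(\eps)$ for the number of those calls with $i\neq1$. The latter is the communication cost when the algorithm runs on the machine that stores $f_1$. The notation $\td O$ hides powers of $\log(2+L\Delta_x/\eps)$, or under \textbf{A2} powers of $\log(2+\kappa)$ and $\log(2+\Delta_f/\eps)$. It hides no dependence on $d$.

A \emph{batch of size $B$} is a list $\I$ of $B$ independent uniform indices if $B<n$, and is the full index set if $B\ge n$. Averages over a batch are written $f_\I$ and $h_\I$.

\subsection{SCSG and Other Related Works}
Each epoch of SCSG estimates the gradient at an anchor point from a batch, and then takes SVRG steps as though the estimate were exact. Streaming SVRG \cite{frostig} has a similar structure. Without strong convexity, the bound of \cite{scsg} is $O((\cH\Delta_x/\eps^2)\wedge(nL\Delta_x/\eps)+L\Delta_x/\eps)$.\footnote{The last term is not displayed in \cite[Corollary 3.6]{scsg}. It arises because a batch contains at least one index.} A later version adapts to $\mu$ and $\eps$ \cite{adaptive}. SGD is now known to have guarantees in terms of $\cH$ as well \cite{stich,ws21}. At high accuracy, Katyusha \cite{katyusha} and VRADA \cite{vrada} attain $\td O(n+\sqrt{nL\Delta_x/\eps})$, which is optimal up to logarithms in terms of $L$ \cite{ws16}.

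Several methods use a finer description of the noise. If the variance at $x$ is at most $\mathcal L(f(x)-f(x^*))+O(\cH)$, the method SGE of \cite{sge} has a cost linear in $\mathcal L$. Under \textbf{A1} and \textbf{A2} one can take $\mathcal L=O(L\wedge(\delta^2/\mu))$, and in general no less. Jiang and Pananjady \cite{jp} give instance-dependent guarantees under a mean-square version of the second condition in \eqref{eq:delta}. Their sample requirement is also quadratic in that constant.

The parameter $\delta$ is standard in distributed optimization \cite{dane,as}. The sliding method of \cite{sliding} uses $\td O(\sqrt{\delta/\mu})$ full gradients. Khaled and Jin \cite{svrp} and Lin et al.\ \cite{svrs} reduce the communication to $\td O(n+n^{3/4}\sqrt{\delta/\mu})$. They need only the mean-square version of $\delta$, for which this rate is optimal \cite{svrs}.

The closest precedent we know for a linear dependence on $\delta/\mu$ is Bregman SGD, as analyzed by Dragomir, Even and Hendrikx \cite{deh}. With the kernel $f_1+\delta\|\cdot\|^2$, it reaches its noise floor in $\td O(\delta/\mu)$ steps. Each step solves a subproblem with condition number of order $L/\delta$, for a total of $\td O(\sqrt{L\delta}/\mu)$ gradients. That guarantee concerns a Bregman divergence rather than the objective gap, and its variance-reduced version requires further regularity of the kernel. Table \ref{tab:comp} collects the bounds for the objective gap.

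\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Cost & Calls counted\\
\midrule
SCSG \cite{scsg} & $\frac{\cH}{\mu\eps}\wedge n+\kappa$ & all\\[2pt]
SGD \cite{stich} & $\frac{\cH}{\mu\eps}+\kappa$ & all\\[2pt]
SGE \cite{sge} & $\frac{\cH}{\mu\eps}+\kappa\wedge\kappa_\delta^2+\sqrt\kappa$ & all\\[2pt]
Katyusha, VRADA \cite{katyusha,vrada} & $n+\sqrt{n\kappa}$ & all\\[2pt]
Sliding \cite{sliding} & $n\sqrt{\kappa_\delta}+\sqrt\kappa$ & all\\[2pt]
Catalyzed SVRP, AccSVRS \cite{svrp,svrs} & $n+n^{3/4}\sqrt{\kappa_\delta}$ & communication\\
\midrule
Nested SCSG & $\frac{\cH}{\mu\eps}\wedge n+\kappa_\delta\wedge\sqrt{n\kappa_\delta}+\sqrt\kappa$ & all\\[2pt]
Nested SCSG & $\frac{\cH}{\mu\eps}\wedge n+\kappa_\delta\wedge\sqrt{n\kappa_\delta}$ & communication\\
\bottomrule
\end{tabular}
\caption{Costs for strongly convex $f$, up to logarithmic factors, with $\kappa_\delta=\delta/\mu\ge1$.}\label{tab:comp}
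\end{table}

\subsection{Nested SCSG}
Treating an estimated gradient as exact amounts to adding a linear function to $f$. We therefore work with all linear perturbations of a regularized $f$. A \emph{$\lambda$-model}, for $\lambda>0$, is a function
\begin{equation}\label{eq:model}
P(x)=D_f(x,p)+\tfrac\lambda2\|x-p\|^2,\qquad p\in\R^d.
\end{equation}
Equivalently, $P-f-\frac\lambda2\|\cdot\|^2$ is affine and $\min P=0$. For every anchor $y$ and vector $g$, exactly one $\lambda$-model has $\nabla P(y)=g$.

A \emph{$(\bar\lambda,\nu)$-solver} is a randomized procedure with the following property. Its input is $(\lambda,s,y,g)$, where $\lambda\ge\bar\lambda$ and $s$ is a starting point. If $P$ is the $\lambda$-model with $\nabla P(y)=g$ and $p$ is its minimizer, then the output $(x,z)$ satisfies
\begin{equation}\label{eq:solver}
\E\Big[P(x)+\frac\lambda2\|z-u\|^2\Big]\le P(u)+\frac{\lambda}{64}\|s-p\|^2+\nu P(y)
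\qquad\text{for every fixed }u\in\R^d.
\end{equation}
Taking $u=p$ shows that $x$ is an approximate minimizer. The other values of $u$ allow $z$ to be used for momentum. When $s=y$ and $\nu\le1/32$, the two error terms add up to at most $P(y)/16$.

Algorithm \ref{alg:outer} keeps the outer loop of SCSG and replaces the inner loop by a solver. The solver is built from two procedures. Algorithm \ref{alg:local} is a solver when $\lambda$ is much larger than $\delta$, so that $f_1$ is a good substitute for $f$. Algorithm \ref{alg:nest} turns a solver for $r^2\bar\lambda$ into a solver for $\bar\lambda$. It is applied repeatedly, with smaller batches at deeper levels.

\begin{algorithm}[ht]
\caption{Nested SCSG}\label{alg:outer}
\textbf{Inputs:} $\lambda$, a $(\lambda,1/32)$-solver $\cS$, batch sizes $B_1,\dots,B_T$, initial point $\td x_0$.
\begin{algorithmic}[1]
\For{$j=1,\dots,T$}
\State $a_j\gets\td x_0$ (general convex case), or $a_j\gets\td x_{j-1}$ (under \textbf{A2})
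\State Draw a batch $\I_j$ of size $B_j$ and set $g_j\gets\nabla f_{\I_j}(\td x_{j-1})+\lambda(\td x_{j-1}-a_j)$
\State $\td x_j\gets$ the first output of $\cS(\lambda,\td x_{j-1},\td x_{j-1},g_j)$
\EndFor
\end{algorithmic}
\textbf{Output:} $\td x_T$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Local}(\lambda,s,y,g)$}\label{alg:local}
\begin{algorithmic}[1]
\State $P_1(\cdot)\gets D_{f_1}(\cdot,y)+\la g,\cdot\ra+\frac\lambda2\|\cdot-y\|^2$, \quad $t\gets\lceil10\sqrt{1+L/\lambda}\rceil$
\State From $s$, run $t$ steps of Nesterov's method and then $t$ steps of OGM-G \cite{kf} on $P_1$, obtaining $x$
\State Draw a uniform index $i$ and set $\hat g\gets g+\nabla f_i(x)-\nabla f_i(y)+\lambda(x-y)$
\end{algorithmic}
\textbf{Output:} $(x,\;x-\hat g/\lambda)$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Nest}[\A,r,B](\lambda,s,y,g)$}\label{alg:nest}
\begin{algorithmic}[1]
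\State $N\gets32r$, \quad $y_0\gets y$, \quad $z_0\gets s$, \quad $c_k\gets\lambda(k^2+4r^2)$ for $0\le k\le N$
\For{$k=1,\dots,N$}
\State $\tau_k\gets(2k-1)/k^2$, \quad $\beta_k\gets c_k/(k\tau_k)^2-\lambda$
\State $s_k\gets y_{k-1}+\frac{c_{k-1}}{k^2\tau_k\beta_k}(z_{k-1}-y_{k-1})$
\State Draw a fresh batch $\I$ of size $B$
\State $g_k\gets g+\nabla f_\I(y_{k-1})-\nabla f_\I(y)+\lambda(y_{k-1}-y)+\beta_k(y_{k-1}-s_k)$
\State $(y_k,z_k')\gets\A(\lambda+\beta_k,s_k,y_{k-1},g_k)$
\State $z_k\gets y_{k-1}+(z_k'-y_{k-1})/\tau_k$
\EndFor
\end{algorithmic}
\textbf{Output:} $(y_N,\;z_N+(z_N-s)/256)$.
\end{algorithm}

The ingredients have several sources. Algorithm \ref{alg:local} uses the local surrogate of \cite{dane} with an extragradient correction as in \cite{sliding}. Algorithm \ref{alg:nest} is an inexact accelerated proximal point method \cite{guler,ms,catalyst}, and the separate roles of starting point and anchor appear in \cite{recapp}. Nested gradient estimates are used in \cite{snvrg}, and recursive preconditioning in \cite{st}. The new elements are Lemma \ref{lem:key} and a recursion that loses only a constant factor per level under the weak control of the noise that the lemma provides.

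\section{Convergence Analysis}\label{sec:ana}
The analysis rests on the following lemma, which measures the error of a batch against the objective itself.

\begin{lemma}\label{lem:key}
Let $P$ be a $\lambda$-model with minimizer $p$, let $K\ge16\vee(\delta/\lambda)$, and let $\alpha\in(0,1]$. Fix $w,y\in\R^d$, draw a batch $\I$ of size $B\ge n\wedge(2^{15}\alpha^{-2}K\log K)$, and put $\xi=\nabla h_\I(w)-\nabla h_\I(y)$. Then
\[
\E\sup_{x\in\R^d}\big\{|\la\xi,x-p\ra|-\alpha P(x)\big\}\le\alpha\big(P(w)+P(y)\big).
\]
\end{lemma}
An argument based on $\E\|\xi\|^2$ would need a batch of order $\alpha^{-2}((L/\lambda)\wedge(\delta/\lambda)^2)$. The proof, in Appendix \ref{app:key}, averages $f$ along a segment to obtain a regularizer that is curved in the directions of the noise.

\subsection{Analysis of the Inner Solver}
\begin{proposition}\label{prop:solvers}
\leavevmode
\begin{enumerate}
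\item[(1)] If $0<\nu\le1/50$ and $\delta\le\nu\bar\lambda$, then $\mathrm{Local}$ is a $(\bar\lambda,\nu)$-solver.
\item[(2)] Let $r\ge3$ be an integer, $N=32r$ and $K=16\vee(\delta/\bar\lambda)$. If $\A$ is an $(r^2\bar\lambda,N^{-4})$-solver and $B\ge n\wedge(N^{15}K\log K)$, then $\mathrm{Nest}[\A,r,B]$ is a $(\bar\lambda,N^{-4})$-solver.
\end{enumerate}
\end{proposition}
Going down one level multiplies the number of calls by $32r$ and divides $\delta/\lambda$ by $r^2$. The accumulated saving pays for a larger $r$ at the next level. In this way $O(\log\log K)$ levels suffice.

\begin{theorem}\label{thm:inner}
Let $\lambda>0$ and $K=16\vee(\delta/\lambda)$. There is a $(\lambda,1/32)$-solver $\cS$ that makes
\[
O\big((K\wedge\sqrt{nK})\log^2K\big)
\]
oracle calls, together with $O(\sqrt{L/\lambda}\,\log^CK)$ further calls to $f_1$. Here $C$ is a universal constant.
\end{theorem}

\subsection{Analysis of Nested SCSG}
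We can now state the main result. The numbers of calls below are bounded deterministically.

\begin{theorem}\label{thm:main}
Set $\lambda=\eps/(8\Delta_x)$ under \textbf{A1}, or $\lambda=\mu/8$ under \textbf{A1} and \textbf{A2}. Let $K=16\vee(\delta/\lambda)$, and run Algorithm \ref{alg:outer} with the solver of Theorem \ref{thm:inner} and
\[
T=\Big\lceil\log_2\frac{4\Delta_f}{\eps}\Big\rceil,\qquad
B_j=n\wedge\Big\lceil2^{25}K\log K+\Big(\frac23\Big)^{T-j}\frac{160\,\cH}{\lambda\eps}\Big\rceil.
\]
Then $\E f(\td x_T)-f(x^*)\le\eps$, and
\[
\comp(\eps)=O\Big(\frac{\cH}{\lambda\eps}\wedge nT+T\,(K\wedge\sqrt{nK})\log^2K+T\sqrt{\frac L\lambda}\,\log^CK\Big).
\]
The same bound without its last term holds for $\comm(\eps)$.
\end{theorem}

Substituting the two values of $\lambda$ gives the rates announced above.

\begin{corollary}\label{cor:main}
Under \textbf{A1},
\begin{equation}\label{eq:convex}
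\comp(\eps)=\td O\left(\frac{\cH\Delta_x}{\eps^2}\wedge n+\frac{\delta\Delta_x}{\eps}\wedge\sqrt{\frac{n\delta\Delta_x}{\eps}}+\sqrt{\frac{L\Delta_x}{\eps}}\right).
\end{equation}
Under \textbf{A1} and \textbf{A2}, $\comp(\eps)$ is bounded by \eqref{eq:new}. In that case, running the method to accuracy $\mu\eps/2$ gives $\E\|\td x_T-x^*\|^2\le\eps$, with $\cH/(\mu^2\eps)$ in place of $\cH/(\mu\eps)$.
\end{corollary}

Two examples show the size of the gain over Table \ref{tab:comp}. Suppose first that $n\ge\kappa$, $\delta/\mu=\sqrt\kappa$ and $\cH/(\mu\eps)\le\sqrt\kappa$. Every earlier entry is then at least of order $\kappa$, and Bregman SGD uses $\td O(\kappa^{3/4})$ gradients. Nested SCSG uses $\td O(\kappa^{1/2})$. Suppose next that $\delta/\mu=n$ and $\kappa=n^2$, with $\cH$ arbitrary. The best earlier entry is $n^{5/4}$, while \eqref{eq:new} is $\td O(n)$.

\subsection{A Matching Lower Bound}
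\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Fix $n\ge1$, $0\le\delta\le L$, $\cH\ge0$, $\Delta_x>0$ and $0<\eps\le cL\Delta_x$. Suppose that a randomized algorithm makes at most $M\ge1$ oracle calls and has expected error at most $\eps$ on every sum, in every dimension, that satisfies \textbf{A1}, \eqref{eq:delta} and $\|\td x_0-x^*\|^2\le\Delta_x$. Then
\[
M\ge c\left(\frac{\cH\Delta_x}{\eps^2}\wedge n+\frac{\delta\Delta_x}{\eps}\wedge\sqrt{\frac{n\delta\Delta_x}{\eps}}+\sqrt{\frac{L\Delta_x}{\eps}}\right).
\]
\end{theorem}
Thus \eqref{eq:convex} is the minimax complexity, up to logarithmic factors, jointly in all six parameters. The hard instances are adapted from the rare-component and chain constructions of Woodworth and Srebro \cite{ws16,ws21}. We include a proof because we need to control $\cH$ and $\delta$ and to allow unbounded queries.

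\section{More Details on $\delta$}\label{sec:delta}
\subsection{Bounding $\delta$}
Curvature that is shared by all components contributes to $L$ and cancels in $\delta$.

\begin{proposition}\label{prop:delta}
\leavevmode
\begin{enumerate}
\item[(1)] If $f_i=\psi+\ell_i$ with every $\ell_i$ convex and $L'$-smooth, then $\nabla h_i$ is $L'$-Lipschitz. In particular, \textbf{A1} allows $\delta=L$.
\item[(2)] Let $f_i(x)=\frac12(a_i^\top x-b_i)^2$, let $\bar a$ be the mean of the $a_i$, and suppose $\|a_i-\bar a\|\le\rho$ for all $i$. Then $\nabla h_i$ is $(2\rho\|\bar a\|+\rho^2)$-Lipschitz, while $L\ge\|\bar a\|^2$.
\end{enumerate}
\end{proposition}

\subsection{Small $\delta$ Does Not Give Small Variance}
Let $n$ be even, $a\ge1$, and $f_i(x)=\frac12(ax_1+(-1)^ix_2)^2$ on $\R^2$. Then $L=a^2+1$, $\mu=1$, $\delta=a$ and $\cH=0$. At $x=(0,1)$ the suboptimality is $1/2$ and $\nabla h_i(x)=(\pm a,0)$. The ratio of variance to suboptimality is therefore $2a^2$, which is of order both $L$ and $\delta^2/\mu$. The noise, however, points along the first coordinate, where $f$ has curvature $a^2$. Lemma \ref{lem:key} extends this observation to arbitrary convex components.

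\subsection{The Role of Convexity}
Lemma \ref{lem:key} fails if only the average is convex. Take $f_i(x)=(-1)^i\frac\delta2x^2$ with $n$ even, so that $f=0$, and take $p=y=0$ and $w\ne0$. For $B<n$ the left side of the lemma equals $\delta^2w^2/(2\alpha\lambda B)$ and the right side equals $\alpha\lambda w^2/2$. The inequality then requires $B\ge\alpha^{-2}(\delta/\lambda)^2$.

\section{Discussion}\label{sec:discussion}
Up to logarithmic factors, the cost of a smooth convex finite sum is the cost of minimizing one smooth function plus two costs of heterogeneity, measured by $\cH$ and $\delta$. Only the latter two require access to more than one component.

The result concerns oracle complexity. The constants and the exponent $C$ are very large, and we do not claim that the stated tuning is practical. The method needs bounds on $L$, $\delta$ and $\cH$, and either on $\Delta_x$ or on $\mu$ and $\Delta_f$. When $\delta$ is of order $L$, SGD and VRADA already attain the same rates with fewer logarithms. We have not determined which logarithms are necessary, or whether a method without recursion can attain \eqref{eq:convex}.

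\appendix
\section{The Batch Lemma}\label{app:key}
In Appendices \ref{app:key}--\ref{app:main} every random variable takes finitely many values, so all expectations are finite.

\begin{proof}[Proof of Lemma \ref{lem:key}]
If $B\ge n$, then $\xi=0$ and there is nothing to prove. Assume $B<n$.

\emph{Reductions.} Convolving all $f_i$ with one smooth, compactly supported probability density preserves convexity and the constant $\delta$. As the support shrinks, values and gradients converge pointwise. The supremum of a pointwise limit is at most the lower limit of the suprema. We may therefore assume that each $f_i$ is twice continuously differentiable, so that $0\preceq\nabla^2f_i\preceq\nabla^2f+\delta I$.

Next, translate so that $p=0$ and subtract from each $f_i$ its tangent at $0$. This changes neither $P$ nor $\xi$. We then have $f_i\ge0$, $f_i(0)=0$, $\nabla f_i(0)=0$ and $P=f+\frac\lambda2\|\cdot\|^2$.

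Put $\theta=\alpha/6$ and $\Lambda=K\log K$, so that $B\ge720\Lambda/\theta^2$. We will show that for every $y$ and each sign $\sigma\in\{-1,1\}$,
\begin{equation}\label{eq:onepoint}
\E\sup_x\big\{\sigma\la\nabla h_\I(y),x\ra-2\theta P(x)\big\}\le3\theta P(y).
\end{equation}
Each such supremum is nonnegative, as the choice $x=0$ shows. Hence $|\la\xi,x\ra|-4\theta P(x)$ is at most the sum of the four suprema given by the points $w,y$ and the two signs. The lemma follows from \eqref{eq:onepoint}.

\emph{Step 1: a regularizer.} Fix $y$ and write $e_i=\nabla h_i(y)$. Let $\gamma=K^{-1/2}\le1/4$, so that $\delta\gamma^2\le\lambda$. Define
\[
\omega(t)=t\wedge(1-\gamma-t),\qquad
\ell=\int_\gamma^{1-2\gamma}\frac{dt}{\omega(t)}=2\log\frac{1-\gamma}{2\gamma}\in(0,\log K],
\]
\[
\Omega(x)=P(x)+\frac1\ell\int_\gamma^{1-2\gamma}\frac{f(ty+\gamma x)}{\omega(t)}\,dt,
\qquad \|v\|_x^2=v^\top\nabla^2\Omega(x)v.
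\]
For $0\le t\le1-\gamma$, convexity and $f(0)=0$ give $0\le f(ty+\gamma x)\le tf(y)+\gamma f(x)$. Therefore
\begin{equation}\label{eq:range}
P(x)\le\Omega(x)\le2P(x)+P(y).
\end{equation}
Since $\nabla^2P\succeq\lambda I\succeq\gamma^2\delta I$ and $\nabla^2f+\delta I\succeq\nabla^2f_i$, we also have
\begin{equation}\label{eq:curv}
\|v\|_x^2\ge\lambda\|v\|^2,\qquad
\int_\gamma^{1-2\gamma}\frac{v^\top\nabla^2f_i(ty+\gamma x)v}{\omega(t)}\,dt\le\frac{\ell}{\gamma^2}\|v\|_x^2\le\Lambda\|v\|_x^2.
\end{equation}

\emph{Step 2: the noise is bounded in the dual norms.} Let
\[
\Phi_i(x)=f_i(\gamma x)+f_i((1-\gamma)y+\gamma x),
\]
and let $\Phi$ be the average of the $\Phi_i$. Then $\Phi(x)\le f(y)+2\gamma f(x)\le P(x)+P(y)$. For $\varphi(t)=f_i(ty+\gamma x)\ge0$, integration by parts gives
\[
\int_0^{1-\gamma}\omega(t)\varphi''(t)\,dt=\varphi(0)+\varphi(1-\gamma)-2\varphi\big(\tfrac{1-\gamma}2\big)\le\Phi_i(x).
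\]
Here $\varphi''(t)=y^\top\nabla^2f_i(ty+\gamma x)y\ge0$. The Cauchy--Schwarz inequality for positive semidefinite forms, together with \eqref{eq:curv}, yields
\begin{equation}\label{eq:cs}
\Big|\int_\gamma^{1-2\gamma}v^\top\nabla^2f_i(ty+\gamma x)\,y\,dt\Big|\le\sqrt{\Lambda\Phi_i(x)}\,\|v\|_x.
\end{equation}
The same holds with $f$ and $\Phi$ in place of $f_i$ and $\Phi_i$. Moreover,
\[
\int_\gamma^{1-2\gamma}\nabla^2h_i(ty+\gamma x)\,y\,dt=\nabla h_i((1-2\gamma)y+\gamma x)-\nabla h_i(\gamma y+\gamma x).
\]
This vector differs from $e_i=\nabla h_i(y)-\nabla h_i(0)$ by at most $\delta\gamma(3\|y\|+2\|x\|)$ in norm. We have $\delta\gamma\le\lambda\sqrt\Lambda$ and $\lambda(3\|y\|+2\|x\|)^2\le26(P(x)+P(y))$. Thus, for all $x$ and $v$,
\[
|\la e_i,v\ra|\le\sqrt\Lambda\,\|v\|_x\Big(\sqrt{\Phi_i(x)}+\sqrt{\Phi(x)}+\sqrt{26(P(x)+P(y))}\Big).
\]
Squaring gives $\la e_i,v\ra^2\le\Lambda G_i(x)\|v\|_x^2$, where
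\[
G_i(x)=3\Phi_i(x)+81\big(P(x)+P(y)\big).
\]
The function $G_i$ is convex and nonnegative, so on the segment $[x',x]$ it is at most $G_i(x)+G_i(x')$. Take $v=x-x'$ and integrate over this segment:
\begin{equation}\label{eq:dual}
\la e_i,x-x'\ra^2\le\Lambda\big(G_i(x)+G_i(x')\big)\la\nabla\Omega(x)-\nabla\Omega(x'),x-x'\ra.
\end{equation}

\emph{Step 3: stability.} We use the replace-one argument of \cite{be}. Let $X$ maximize the strongly concave function $\sigma\la\nabla h_\I(y),x\ra-\theta\Omega(x)$. Let $i$ be the first index of $\I$, and let $X'$ be the maximizer after $i$ is replaced by an independent copy $i'$. Put
\[
m=\sigma\,\E\la\nabla h_\I(y),X\ra=\sigma\,\E\la e_i,X\ra,\qquad S=P(y)+\E P(X).
\]
The optimality conditions give
\[
Z:=\sigma\la e_i-e_{i'},X-X'\ra=\theta B\la\nabla\Omega(X)-\nabla\Omega(X'),X-X'\ra\ge0.
\]
The index $i'$ is independent of $X$, the index $i$ is independent of $X'$, and $\E e_i=0$. Hence $\E Z=2m$, and $m\ge0$. Applying \eqref{eq:dual} to $i$ and to $i'$ gives
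\[
Z^2\le2\Lambda\big(G_i(X)+G_i(X')+G_{i'}(X)+G_{i'}(X')\big)\frac{Z}{\theta B}.
\]
Divide by $Z$ where it is positive, take expectations, and use the symmetry between $(i,X)$ and $(i',X')$:
\begin{equation}\label{eq:m}
m\le\frac{2\Lambda}{\theta B}\,\E\big[G_i(X)+G_{i'}(X)\big]\le\frac{\theta}{360}\,\E\big[G_i(X)+G_{i'}(X)\big].
\end{equation}
By independence, $\E\Phi_{i'}(X)=\E\Phi(X)\le S$. For the dependent index, expand the $\delta$-smooth function $h_i$ at $0$ and at $y$:
\[
\Phi_i(x)\le\Phi(x)+h_i(y)+\gamma\la e_i,x-y\ra+\tfrac\lambda2\big(\|x\|^2+\|x-y\|^2\big).
\]
The last term is at most $3(P(x)+P(y))$, and $\E h_i(y)=0$. Hence $\E\Phi_i(X)\le4S+m$, and the expectation in \eqref{eq:m} is at most $177S+3m$.

Comparing $X$ with the point $0$ and using \eqref{eq:range} gives $\theta\,\E P(X)\le m+\theta P(y)$. So $S\le2P(y)+m/\theta$, and \eqref{eq:m} becomes
\[
m\le\frac\theta{360}\Big(354P(y)+\frac{180m}{\theta}\Big)\le\theta P(y)+\frac m2.
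\]
Thus $m\le2\theta P(y)$. Finally, \eqref{eq:range} and $\Omega\ge0$ show that the supremum in \eqref{eq:onepoint} is at most $\sigma\la\nabla h_\I(y),X\ra+\theta P(y)$. Taking expectations proves \eqref{eq:onepoint}.
\end{proof}

\section{One-Epoch Analysis}\label{app:epoch}
\subsection{The Local Solver}
We use two published bounds for a convex function $\psi$ with $L'$-Lipschitz gradient and minimizer $p_1$. First, $t$ steps of Nesterov's method from $s$ give a point $x'$ with $\psi(x')-\psi(p_1)\le2L'\|s-p_1\|^2/(t+1)^2$ \cite[Theorem 4.4]{bt}. Second, $t$ steps of OGM-G from $x'$ give a point $x$ with $\|\nabla\psi(x)\|^2\le4L'(\psi(x')-\psi(p_1))/(t+1)^2$ \cite{kf}. Both methods are deterministic and use one gradient per step.

\begin{proof}[Proof of Proposition \ref{prop:solvers}(1)]
The function $P_1$ is $\lambda$-strongly convex and $(L+\lambda)$-smooth. Let $p_1$ be its minimizer. The two bounds and the choice of $t$ give $\|\nabla P_1(x)\|\le\lambda\|s-p_1\|/32$.

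Write $d_s=\|s-p\|$ and $d_y=\|y-p\|$. Since $\nabla P_1=\nabla P+\nabla h_1-\nabla h_1(y)$ and $\delta\le\nu\lambda$, strong convexity gives
\[
\|p_1-p\|\le\frac{\|\nabla P_1(p)\|}{\lambda}\le\nu d_y,\qquad
\|x-p_1\|\le\frac{\|\nabla P_1(x)\|}{\lambda}\le\frac{d_s+\nu d_y}{32}.
\]
Hence $\|x-y\|\le d_s/32+2d_y$, and
\[
\|\hat g\|\le\|\nabla P_1(x)\|+2\delta\|x-y\|\le\lambda(d_s/16+5\nu d_y).
\]
The point $x$ is deterministic and $\E\hat g=\nabla P(x)$. With $z=x-\hat g/\lambda$, strong convexity of $P$ gives, for every $u$,
\[
P(u)\ge P(x)+\E\la\hat g,u-x\ra+\frac\lambda2\|u-x\|^2=P(x)+\frac\lambda2\E\|z-u\|^2-\frac{\E\|\hat g\|^2}{2\lambda}.
\]
Finally, $\|\hat g\|^2/(2\lambda)\le\lambda d_s^2/256+25\nu^2\lambda d_y^2\le\lambda d_s^2/256+\nu P(y)$. This proves \eqref{eq:solver}.
\end{proof}

\subsection{One Level of Nesting}
Fix an input of Algorithm \ref{alg:nest}, with model $P$ and minimizer $p$, and assume the hypotheses of Proposition \ref{prop:solvers}(2). Note that $N\ge96$. Put
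\[
\nu=N^{-4},\qquad\alpha=N^{-6},\qquad Q_k=P+\tfrac{\beta_k}2\|\cdot-s_k\|^2.
\]
The batch size meets the requirement of Lemma \ref{lem:key} for this $\alpha$. From $1\le k\tau_k<2$ and $c_k-c_{k-1}=\lambda k^2\tau_k$ we obtain
\begin{equation}\label{eq:par}
\lambda+\beta_k\ge c_k/4\ge r^2\lambda,\qquad
k^2\tau_k^2\beta_k=c_{k-1}+\lambda k^2\tau_k(1-\tau_k).
\end{equation}
In particular, every call to $\A$ is admissible.

\begin{lemma}\label{lem:step}
Let $\E_k$ denote expectation conditional on the first $k-1$ iterations. For every $u'$ determined by those iterations,
\[
\E_k\Big[P(y_k)+\frac{\lambda+\beta_k}{2}\|z_k'-u'\|^2\Big]\le Q_k(u')+7\nu Q_k(y_{k-1})+6\alpha P(y).
\]
\end{lemma}
\begin{proof}
Write $Q=Q_k$, $w=y_{k-1}$ and $\lambda'=\lambda+\beta_k$. Let $q$ minimize $Q$, and put $\Gamma=Q-Q(q)$ and $U=\lambda'\|s_k-q\|^2$. We have $0\le P\le Q$ and $0\le\Gamma\le Q$.

The vector passed to $\A$ is $g_k=\nabla Q(w)+\xi$, where $\xi=\nabla h_\I(w)-\nabla h_\I(y)$. Up to an additive constant, the model that $\A$ receives is therefore $\td Q=Q+\la\xi,\cdot-p\ra$. Let $\td q$ be its minimizer. Let $W\ge0$ be the supremum in Lemma \ref{lem:key}, and put $\eta=W+\alpha Q(q)$. Then
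\begin{equation}\label{eq:close}
|\td Q-Q|\le\alpha\Gamma+\eta\quad\text{everywhere},\qquad
\E_k\eta\le\alpha\big(2Q(w)+P(y)\big).
\end{equation}
It follows that
\[
Q(q)+(1-\alpha)\Gamma(\td q)-\eta\le\td Q(\td q)\le\td Q(q)\le Q(q)+\eta.
\]
So $\Gamma(\td q)\le4\eta$ and $\lambda'\|\td q-q\|^2\le8\eta$. The two error terms in the guarantee for $\A$ thus satisfy
\[
\frac{\lambda'}{64}\|s_k-\td q\|^2\le\frac U{32}+\frac\eta4,\qquad
\nu\big(\td Q(w)-\td Q(\td q)\big)\le2\nu Q(w)+2\nu\eta.
\]
Apply \eqref{eq:solver} conditionally on the batch, and then average over the batch. On the right, $\E_k\td Q(u')=Q(u')$ because $\E_k\xi=0$. On the left, use \eqref{eq:close}. This gives
\begin{equation}\label{eq:noisy}
\E_k\Big[Q(y_k)-\alpha\Gamma(y_k)+\frac{\lambda'}2\|z_k'-u'\|^2\Big]\le Q(u')+\mathcal E,
\qquad\mathcal E:=\frac U{32}+2\nu Q(w)+2\E_k\eta.
\end{equation}
The choice $u'=q$ shows that $\E_k\Gamma(y_k)\le2\mathcal E$. Since $\beta_k\ge\lambda'/2$,
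\[
Q(y_k)-P(y_k)\ge\frac{\lambda'}4\|y_k-s_k\|^2\ge\frac U8-\frac{\lambda'}4\|y_k-q\|^2\ge\frac U8-\frac{\Gamma(y_k)}2.
\]
Substituting in \eqref{eq:noisy}, the left side of the lemma is at most
\[
Q(u')+3\mathcal E-U/8\le Q(u')+(6\nu+12\alpha)Q(w)+6\alpha P(y).
\]
The claim follows from $12\alpha\le\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:solvers}(2)]
Fix $u$ and define
\[
\Psi_k(u)=k^2\big(P(y_k)-P(u)\big)+\frac{c_k}2\|z_k-u\|^2.
\]

\emph{Descent.} Take $u'=(1-\tau_k)y_{k-1}+\tau_ku$ in Lemma \ref{lem:step}. Then $z_k'-u'=\tau_k(z_k-u)$ and
\[
s_k-u'=\tau_k\big(\pi_k(z_{k-1}-u)+(1-\pi_k)(y_{k-1}-u)\big),\qquad
\pi_k=\frac{c_{k-1}}{k^2\tau_k^2\beta_k}.
\]
By \eqref{eq:par}, $\pi_k\in(0,1]$. Convexity of the squared norm and strong convexity of $P$ give
\begin{align*}
\tfrac{k^2\beta_k}{2}\|s_k-u'\|^2&\le\tfrac{c_{k-1}}2\|z_{k-1}-u\|^2+\tfrac\lambda2k^2\tau_k(1-\tau_k)\|y_{k-1}-u\|^2,\\
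k^2P(u')&\le(k-1)^2P(y_{k-1})+(2k-1)P(u)-\tfrac\lambda2k^2\tau_k(1-\tau_k)\|y_{k-1}-u\|^2.
\end{align*}
Multiply the lemma by $k^2$, use $k^2\tau_k^2(\lambda+\beta_k)=c_k$, and telescope. For all $k\le N$,
\begin{equation}\label{eq:tele}
\E\Psi_k(u)\le\Psi_0(u)+\mathcal R,\qquad
\mathcal R:=\sum_{l=1}^Nl^2\big(7\nu\,\E Q_l(y_{l-1})+6\alpha P(y)\big).
\end{equation}
The error $\mathcal R$ does not depend on $u$.

\emph{Bounding the error.} Write $\Psi_0=\Psi_0(p)=2r^2\lambda\|s-p\|^2$. For $k=1$ we have $s_1=s$ and $\beta_1=c_0$, so
\[
Q_1(y)\le P(y)+c_0\|y-p\|^2+c_0\|s-p\|^2\le9r^2P(y)+2\Psi_0.
\]
For $k\ge2$, use $s_k-y_{k-1}=\tau_k\pi_k(z_{k-1}-y_{k-1})$ and $c_{k-1}\le2\lambda N^2$:
\begin{align*}
k^2Q_k(y_{k-1})&\le N^2P(y_{k-1})+\tfrac{c_{k-1}}2\|y_{k-1}-z_{k-1}\|^2\\
&\le5N^2P(y_{k-1})+c_{k-1}\|z_{k-1}-p\|^2\le5N^2\Psi_{k-1}(p).
\end{align*}
Together with \eqref{eq:tele} at $u=p$, these bounds give
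\[
\mathcal R\le35\nu N^3(\Psi_0+\mathcal R)+(63\nu r^2+6\alpha N^3)P(y)\le\tfrac12(\Psi_0+\mathcal R)+\tfrac18\nu N^2P(y).
\]
Therefore
\begin{equation}\label{eq:R}
\mathcal R\le\Psi_0+\tfrac14\nu N^2P(y).
\end{equation}

\emph{The output.} Let $\vartheta=1/256$. Then $c_0=\vartheta\lambda N^2$, $c_N=(1+\vartheta)\lambda N^2$, and the second output is $z=z_N+\vartheta(z_N-s)$. It satisfies the identity
\[
\|z-u\|^2=(1+\vartheta)\|z_N-u\|^2-\vartheta\|s-u\|^2+\vartheta(1+\vartheta)\|z_N-s\|^2.
\]
Hence \eqref{eq:tele} with $k=N$ reads
\[
N^2\,\E\Big[P(y_N)-P(u)+\frac\lambda2\|z-u\|^2\Big]\le\mathcal R+\frac{\vartheta c_N}2\E\|z_N-s\|^2.
\]
Split $z_N-s$ at $p$ and use \eqref{eq:tele} at $u=p$. The last term is then at most $2\vartheta(\Psi_0+\mathcal R)+2(1+\vartheta)\Psi_0$. By \eqref{eq:R}, the whole right side is at most $4\Psi_0+\nu N^2P(y)$. Since $4\Psi_0/N^2=\lambda\|s-p\|^2/128$, this proves \eqref{eq:solver}.
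\end{proof}

\subsection{Assembling the Levels}
\begin{proof}[Proof of Theorem \ref{thm:inner}]
\emph{A solver whose cost does not depend on $n$.} Define universal sequences by
\[
\rho_0=1,\qquad r_j=\lceil3\rho_j^{1/40}\rceil,\qquad N_j=32r_j,\qquad\rho_{j+1}=r_j\rho_j.
\]
The $N_j$ are nondecreasing, $N_j\le128\rho_j^{1/40}$, and $\log\rho_j\ge(41/40)^{j-1}$ for $j\ge1$. Let $J$ be the first $j\ge0$ with $\delta N_j^4\le\rho_j^2\lambda$. For $j<J$,
\begin{equation}\label{eq:stop}
\rho_j^2<KN_j^4\le128^4K\rho_j^{1/10}.
\end{equation}
Thus $\log\rho_j=O(\log K)$ for these $j$, and $J=O(\log\log K)$.

Put $K_j=16\vee(\delta/(\rho_j^2\lambda))$ and $b_j=\lceil N_j^{15}K_j\log K_j\rceil$. Define
\[
\A_J=\mathrm{Local},\qquad\A_j=\mathrm{Nest}[\A_{j+1},r_j,b_j]\quad(0\le j<J).
\]
By Proposition \ref{prop:solvers} and $N_{j+1}^{-4}\le N_j^{-4}$, downward induction shows that $\A_j$ is a $(\rho_j^2\lambda,N_j^{-4})$-solver. In particular, $\A_0$ is a $(\lambda,1/32)$-solver.

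One run of $\A_0$ invokes $\A_j$ exactly $32^j\rho_j$ times. For $j<J$ we have $K_j\le K$, and \eqref{eq:stop} gives $K_j\le16N_j^4K/\rho_j^2$. The batches of level $j$ therefore cost at most
\[
32^j\rho_j\cdot2N_jb_j=O\big(32^jN_j^{20}\rho_j^{-1}K\log K\big)=O\big(32^j\rho_j^{-1/2}K\log K\big).
\]
The series $\sum_j32^j\rho_j^{-1/2}$ converges, so the sum of these bounds is $O(K\log K)$.

Each of the $32^J\rho_J$ runs of $\mathrm{Local}$ makes $O(1)$ calls and $O(\sqrt{L/\lambda}/\rho_J)$ further calls to $f_1$. The number of runs equals the number of batches at level $J-1$, or is one if $J=0$. Hence $\A_0$ makes $O(K\log K)$ calls and $O(32^J\sqrt{L/\lambda})$ further calls to $f_1$. As $32^J=(\log K)^{O(1)}$, the choice $\cS=\A_0$ proves the theorem when $K\le9n$.

\emph{The case $K>9n$.} Let $r=\lceil\sqrt{K/n}\rceil$ and $N=32r$. Let $\A_0$ be the solver just constructed, for $r^2\lambda$ in place of $\lambda$. Its value of $K$ is at most $16\vee n$.

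Define a procedure $\A'$ as follows. On an input $(\lambda',s,y,g)$ with model $P$, set $x^0=y$ and compute
\[
(x^t,z^t)=\A_0\big(\lambda',x^{t-1},x^{t-1},\nabla P(x^{t-1})\big),\qquad t=1,\dots,t_*:=\lceil\log_2N\rceil.
\]
Return the last pair. Each exact gradient $\nabla P(x)=g+\nabla f(x)-\nabla f(y)+\lambda'(x-y)$ costs $2n$ calls. By \eqref{eq:solver},
\[
\E\Big[P(x^t)+\frac{\lambda'}2\|z^t-u\|^2\Big]\le P(u)+\frac1{16}\E P(x^{t-1}).
\]
Using $u=p$ for the earlier rounds, the error in the last round is at most $16^{-t_*}P(y)\le N^{-4}P(y)$. So $\A'$ is an $(r^2\lambda,N^{-4})$-solver, and $\cS=\mathrm{Nest}[\A',r,n]$ is a $(\lambda,1/32)$-solver.

This solver makes $O(Nt_*\,n\log K)=O(\sqrt{nK}\log^2K)$ calls. Its further calls to $f_1$ number at most $Nt_*\sqrt{L/(r^2\lambda)}\,(\log K)^{O(1)}=\sqrt{L/\lambda}\,(\log K)^{O(1)}$.
\end{proof}

\section{Analysis of Nested SCSG}\label{app:main}
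\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on the first $j-1$ epochs. Write $y=\td x_{j-1}$, $F=f-f(x^*)$, $D=\lambda\|a_j-x^*\|^2$ and
\[
G=F+\tfrac\lambda2\|\cdot-a_j\|^2,\qquad P_*=F+\tfrac\lambda2\|\cdot-x^*\|^2\le2G+D.
\]
The function $P_*$ is the $\lambda$-model with minimizer $x^*$.

Up to a constant, the solver receives the model $\td G=G+\la\nabla h_{\I_j}(y),\cdot-x^*\ra$. Its guarantee reduces the gap of $\td G$ by a factor $16$ in expectation. Since $\min\td G\le\td G(x^*)=D/2$ and $\E\td G(y)=G(y)$,
\begin{equation}\label{eq:outer1}
\E\td G(\td x_j)\le\tfrac1{16}G(y)+\tfrac{15}{32}D.
\end{equation}

Split $\nabla h_{\I_j}(y)$ into $\xi_0=\nabla f_{\I_j}(x^*)$ and $\nabla h_{\I_j}(y)-\nabla h_{\I_j}(x^*)$. We have $\E\|\xi_0\|^2\le\cH\,I(B_j<n)/B_j$. Apply Young's inequality to the first part, and Lemma \ref{lem:key} with $\alpha=1/32$ to the second. For all $x$,
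\[
G(x)-\td G(x)\le\tfrac1{16}P_*(x)+\frac{16\|\xi_0\|^2}{\lambda}+W,\qquad\E W\le\tfrac1{32}P_*(y).
\]
Combining this with \eqref{eq:outer1} and $P_*\le2G+D$ gives
\[
\tfrac78\E G(\td x_j)\le\tfrac18G(y)+\tfrac9{16}D+\frac{16\,\cH\,I(B_j<n)}{\lambda B_j}.
\]
By the choice of $B_j$,
\begin{equation}\label{eq:outer2}
\E G(\td x_j)\le\tfrac14G(y)+D+\tfrac\eps8\big(\tfrac32\big)^{T-j}.
\end{equation}

\emph{General convex case.} The function $G$ is the same in every epoch, with $G\ge F$ and $G(\td x_0)\le\Delta_f$, and $D\le\eps/8$. Weaken the factor $1/4$ in \eqref{eq:outer2} to $1/2$ and unroll:
\[
\E F(\td x_T)\le2^{-T}\Delta_f+\frac\eps4+\frac\eps8\sum_{k\ge0}\Big(\frac34\Big)^k\le\eps.
\]

\emph{Under \textbf{A2}.} Here $a_j=y$, so $G(y)=F(y)$ and $D\le F(y)/4$. Then \eqref{eq:outer2} gives $\E F(\td x_j)\le\frac12F(y)+\frac\eps8(\frac32)^{T-j}$. Unrolling again gives $\E F(\td x_T)\le\eps$.

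\emph{Cost.} The outer batches satisfy
\[
\sum_{j=1}^TB_j\le\frac{480\,\cH}{\lambda\eps}\wedge nT+O\big(T\,(n\wedge(K\log K))\big),
\]
and $n\wedge K\le K\wedge\sqrt{nK}$. Adding $T$ runs of the solver in Theorem \ref{thm:inner} completes the proof.
\end{proof}

\section{Proof of the Lower Bound}
Take $\td x_0=0$ and $R=\sqrt{\Delta_x}$. It suffices to bound $M$ below by a constant multiple of each of the three terms. We use random instances and condition on the internal randomness of the algorithm. By Proposition \ref{prop:delta}(1), convex $\delta$-smooth components have dissimilarity at most $\delta$.

\subsection{Rare Components}
Suppose $M\le n/2$. Let $\mathcal K$ be a uniformly random set of $\lfloor n/(2M)\rfloor$ indices, so that $\pi=|\mathcal K|/n\in[\frac1{4M},\frac1{2M}]$. Let $\sigma$ be an independent uniform sign. On $\R$, consider
\[
\text{(a)}\ \ f_i(x)=\frac a2x^2-\frac{\sigma aR}{\pi}\,x\,I(i\in\mathcal K),\qquad
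\text{(b)}\ \ f_i(x)=\frac\delta2(x-\sigma R)^2I(i\in\mathcal K).
\]
In (a) we take $a=L\wedge(\sqrt{\pi\cH}/R)$. The dissimilarity is zero, and the gradient variance at $x^*=\sigma R$ is at most $a^2R^2/\pi\le\cH$. In (b) the variance at $x^*=\sigma R$ is zero, and we put $a=\pi\delta$. In both cases $f(x)-f(x^*)=\frac a2(x-\sigma R)^2$.

Run the algorithm with every query answered as if its index were outside $\mathcal K$. With probability at least $1-M\pi\ge1/2$ this run avoids $\mathcal K$, and it is then the true run. Its output and this event are independent of $\sigma$, so $\eps\ge aR^2/4$. Provided $c<1/4$, family (a) gives $M\ge\cH R^2/(64\eps^2)$. Family (b) gives $M\ge\delta R^2/(16\eps)$.

If instead $M>n/2$, the bound by the first term is immediate. We have thus established the first term in all cases, and the second when $M\le n/2$.

\subsection{Chains}
Let $v_1,\dots,v_k$ be uniformly random orthonormal vectors in $\R^{d'}$. Consider the constraints
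\[
\la v_t,x\ra\ge\la v_{t-1},x\ra-\frac1{2k},\qquad t=1,\dots,k,
\]
where $\la v_0,x\ra$ stands for $1$. For $e\in\{0,1\}$, let $C_e$ be the set of points of norm at most $\sqrt k$ that satisfy the constraints with $t\equiv e\pmod2$. Let $\phi_e=\frac12\mathrm{dist}(\cdot,C_e)^2$. Both functions are convex and $1$-smooth, and both vanish at $\sum_tv_t$.

\begin{lemma}\label{lem:chain}
Consider an algorithm that queries values and gradients of $\phi_0$ and $\phi_1$. The probability that it makes fewer than $k/2$ queries and outputs a point $x$ with $\phi_0(x)+\phi_1(x)<1/(64k)$ tends to zero as $d'\to\infty$, uniformly over algorithms.
\end{lemma}
\begin{proof}
The answer to a query of $\phi_e$ is determined by the projection of the query point onto $C_e$. Define a simulated run as follows. If query $j<k/2$ concerns $\phi_e$, let $t_j\in\{2j-1,2j\}$ have parity $e$. Answer with the projection onto the larger set obtained from $C_e$ by dropping the constraints with $t>t_j$.

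By induction, query $j$ depends only on $v_1,\dots,v_{2j-2}$, and the projection depends only on $v_1,\dots,v_{t_j}$. The projection has norm at most $\sqrt k$. Its inner product with any later $v_t$ therefore has conditional second moment at most $k/(d'-k)$. With probability tending to one, all these inner products are at most $1/(4k)$ in absolute value. A dropped constraint has $t\ge t_j+2$, so it involves only later vectors and is satisfied. Each simulated projection is then the true one, and the two runs coincide.

The simulated output $x$ depends only on $v_1,\dots,v_{k-1}$. If $\|x\|\ge\sqrt k+1$, then $\phi_0(x)\ge1/2$. Otherwise $\la v_k,x\ra\le1/4$, outside an event of vanishing probability. In that case the violations of the $k$ constraints sum to at least $1/4$, so their squares sum to at least $1/(16k)$. Constraints of equal parity have orthogonal normals of squared length at most $2$. Hence $\phi_0(x)+\phi_1(x)\ge1/(64k)$.
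\end{proof}

For the third term, take $k=4M+1$ and let every component equal
\[
\frac{LR^2}{2k}(\phi_0+\phi_1)\big(\sqrt k\,x/R\big).
\]
This function is $L$-smooth and has a minimizer of norm $R$, and both heterogeneity measures vanish. One oracle call amounts to two queries in Lemma \ref{lem:chain}. For large $d'$ we obtain $\eps\ge LR^2/(256k^2)$, so $M=\Omega(\sqrt{LR^2/\eps})$. When $n=1$ this also gives the second term, because $\delta\le L$.

It remains to prove the second term when $n\ge2$ and $M>n/2$. Let $m=\lfloor n/2\rfloor$ and $k=\lceil4M/m\rceil+1=O(M/n)$. Split $x$ into $m$ blocks $x^{(b)}\in\R^{d'}$, each with an independent chain. Take as components
\[
\frac{\delta R^2}{mk}\,\phi_e^{(b)}\big(\sqrt{mk}\,x^{(b)}/R\big),\qquad b=1,\dots,m,\quad e\in\{0,1\},
\]
and add a zero component if $n$ is odd. The components are convex and $\delta$-smooth, and they have a common minimizer of norm $R$. The gradient variance there is zero.

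At least $m/2$ blocks receive at most $2M/m<k/2$ queries. Apply Lemma \ref{lem:chain} to each block, conditionally on the other chains, and take a union bound. For large $d'$, with probability at least $1/2$ the error is at least
\[
\frac1n\cdot\frac m2\cdot\frac{\delta R^2}{mk}\cdot\frac1{64k}=\frac{\delta R^2}{128nk^2}.
\]
Thus $M=\Omega(\sqrt{n\delta R^2/\eps})$. This completes the proof of Theorem \ref{thm:lower}.\qed

\section{Proof of Results in Section \ref{sec:delta}}
\begin{proof}[Proof of Proposition \ref{prop:delta}]
(1) We have $h_i=\ell_i-\frac1n\sum_j\ell_j$. After mollification, its Hessian is the difference of two matrices that lie between $0$ and $L'I$, so it has norm at most $L'$. The Lipschitz bound passes to the limit. The case $\psi=0$ gives $\delta=L$.

(2) Put $u_i=a_i-\bar a$. Then
\[
\nabla^2h_i=\bar au_i^\top+u_i\bar a^\top+\Big(u_iu_i^\top-\frac1n\sum_ju_ju_j^\top\Big),
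\]
which has norm at most $2\rho\|\bar a\|+\rho^2$. Also $L\ge\max_i\|a_i\|^2\ge\|\bar a\|^2$.
\end{proof}

\end{document}
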